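\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=\textup{(\alph*)},topsep=2pt,itemsep=1pt}

\title{Lower Bounds for Composite Optimization\\under a Step-Size Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $F(x)=g(x)+h(C(x))+s(R(x))$ can be minimized under a step-size error bound with constant $\kappa$. With proximal weight $\mu$, upper model constant at most $\mu$, and lower model constant at most $L\ge\mu$, the prox-convex method of Uzun, Luo, A\c{c}\i kme\c{s}e and Aravkin reduces the optimality gap by a factor $\varepsilon$ in $O(\lambda K^2\log(1/\varepsilon))$ steps, where $\lambda=L/\mu$ and $K=\mu\kappa$. We show that both the square on $K$ and the factor $\lambda$, which reflects the curvature of the linearized concave channels, are necessary, even if the error bound holds on the whole domain. In high dimension, every randomized method that accesses the linearized channel through derivatives of any order needs this many queries. This holds up to a constant when $K$ is large and $\lambda$ is at most a fixed power of $K$, and up to a factor polylogarithmic in $\lambda$ once $K$ exceeds such a factor. In particular, gradient descent is optimal for smooth functions under the error bound when $K$ is large. For prox-convex itself, the rate is attained up to constants along an infinite orbit in a fixed dimension, for all $\lambda\ge1$ and all large $K$. Finally, if the linearized channel has only a $\nu$-H\"older gradient, $0<\nu<1$, the error bound no longer gives linear convergence: the worst-case order of the gap for $F=g-r$ on a bounded domain is $k^{-(1+\nu)/(1-\nu)}$.
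\end{abstract}

\section{Introduction}
Our subject is the cost of solving
\begin{equation}\label{eq:F}
\min_{x\in\R^m}\ F(x)=g(x)+h(C(x))+s(R(x))
\end{equation}
when an error bound holds. The functions $g$ and $h$ and the channels $r_i$ of $R$ are convex, and $C$ and $s$ are smooth. The prox-convex method of \cite{ULAA} builds a convex model $F(\cdot\,;x)$ by linearizing $C$, $s$, and those channels for which $\nabla_i s(R(x))<0$. With proximal weight $\mu$, it iterates the map
\[
T(x):=\arg\min_y\Big\{F(y;x)+\tfrac{\mu}{2}\|y-x\|^2\Big\}.
\]
The error of this model is asymmetric:
\begin{equation}\label{eq:model}
-\tfrac{L_L}{2}\|y-x\|^2\ \le\ F(y)-F(y;x)\ \le\ \tfrac{L_U}{2}\|y-x\|^2 .
\end{equation}
Any $\mu\ge L_U$ gives descent. The curvature of the linearized channels appears in $L_L$ alone, so $L_L$ may be far larger than $\mu$. Suppose that $L_U\le\mu\le L$ and $L_L\le L$, and that a minimizer $x^\star$ satisfies the \emph{step-size error bound}
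\begin{equation}\label{eq:EB}
\|x-x^\star\|\ \le\ \kappa\,\|\mu(x-T(x))\|\ =\ K\,\|x-T(x)\|,\qquad K:=\mu\kappa .
\end{equation}
After a normalization of $F$, \cite[Thm.~3.3]{ULAA} shows that
\begin{equation}\label{eq:rate}
O\big(\lambda K^2\log(1/\varepsilon)\big),\qquad \lambda:=L/\mu,
\end{equation}
steps reduce the gap $F-F(x^\star)$ by a factor $\varepsilon$. We ask how much of \eqref{eq:rate} a better analysis, or a better method, could remove.

\begin{remark}[Why the rate looks pessimistic]
By \eqref{eq:EB}, the length of every step is at least a fraction $1/K$ of the distance to the solution, however large $\lambda$ is. For a difference of two convex quadratics in one variable with the best constant $K$, the distance contracts by exactly $1-1/K$. To use up \eqref{eq:rate}, the iterates must travel about $\lambda K$ times their distance to $x^\star$ in order to halve the gap, on a function with no other nearly stationary point to hold them back.
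\end{remark}

We show that this does happen. Table~\ref{tab:results} lists the results, which we describe after reviewing earlier work.

\begin{table}[!ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Methods} & \textbf{Regime} & \textbf{Dimension} & \textbf{Lower bound}\\
\hline
All (Thm.~\ref{thm:all}) & $\lambda\ge1$, $K\ge\mathrm{const}\cdot\ell^{11}$ & $\mathrm{poly}(\lambda,K,1/\varepsilon)$ & $\Omega(\ell^{-11}\lambda K^2\log\frac1\varepsilon)$ queries\\
\hline
Prox-convex (Thm.~\ref{thm:fixed}a) & $\lambda\ge1$, $K\ge\mathrm{const}$ & fixed & factor $1-O(1/(\lambda K^2))$\\
\hline
Prox-convex (Thm.~\ref{thm:fixed}b) & $\nu$-H\"older gradient & fixed & gap $\Omega(k^{-(1+\nu)/(1-\nu)})$\\
\hline
\end{tabular}
\caption{Lower bounds when \eqref{eq:EB} holds on all of $\dom F$. Here $\ell=\max\{1,\lceil\log\lambda/\log K\rceil\}$.}
\label{tab:results}
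\end{table}

\paragraph{Related Works:}
Linear convergence from \textbf{error bounds} goes back to Luo and Tseng \cite{LT}. Drusvyatskiy and Lewis \cite{DL} extended it to the prox-linear method. Their iteration bound is linear in the error-bound constant for convex problems and under tilt stability, and quadratic in general. The relation between step-size and slope error bounds is developed in \cite{DIL}. The asymmetric bound \eqref{eq:rate} is due to \cite{ULAA}, where Remark~3.1 points out that the proof of the linear rate uses $L_L$.

The closest lower bound is that of Yue, Fang and Lin \cite{YFL} under the \textbf{Polyak--\L{}ojasiewicz (PL) inequality}: first-order methods need $\Omega((L/\alpha)\log(1/\varepsilon))$ gradients on $L$-smooth functions with PL constant $\alpha$. Exact rates of proximal gradient descent under PL conditions are studied in \cite{PLexact}. A PL constant $\alpha$ gives an error bound with $\kappa=1/\alpha$, whereas an error bound gives only the PL constant $1/(L\kappa^2)$ \cite{KNS}. The theorem of \cite{YFL} therefore yields a bound that is linear in $L\kappa$. Guille-Escuret et al.\ \cite{GE} prove a quadratic lower bound under a \textbf{restricted secant inequality}, for a class that does not require Lipschitz gradients. Neither setting has a counterpart of $\lambda$.

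On our examples prox-convex is a proximal \textbf{difference-of-convex algorithm}, and we use its standard dual form \cite{PL}. Its sharp sublinear complexity without an error bound is known \cite{AdKZ,GT}. We know of no earlier lower bound that isolates the curvature of the linearized part under \eqref{eq:EB}.

Several of our tools are borrowed. \textbf{Zero-chains} with randomly hidden directions, and the argument that the first unfinished coordinate carries a large derivative, come from \cite{WS,CDHS}. Geometric rescaling of a chain to gain the factor $\log(1/\varepsilon)$ is used in \cite{YFL}. Recording a checkpoint and erasing the work behind it is the idea of Bennett's \textbf{reversible simulation} \cite{Bennett}. Slow descent along a \textbf{snowflake curve} is a discrete form of Whitney's example \cite{Whitney}.

\paragraph*{Main contributions:}
All our instances have a single linearized channel and $L_U=0$.

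\smallskip\noindent\emph{A lower bound for all methods.}
Theorem~\ref{thm:all} matches \eqref{eq:rate} up to a factor $O(\ell^{11})$, provided that $K$ exceeds a constant multiple of $\ell^{11}$. Taking $\lambda=K^\ell$ with $\ell$ fixed and $K\to\infty$ shows that no method in our query model has a dimension-free guarantee $O(\lambda^{a}K^{b}\log(1/\varepsilon))$ with $a<1$, however large $b$ is. An ordinary zero-chain of length $N$ has an error-bound constant of order at least $\sqrt N$, so it cannot produce the factor $\lambda$. We nest chains like the wheels of an odometer, with only one chain active on each level. The lengths of the levels then multiply in the running time, while only their sum, times a power of the depth, enters $K^2$. The case $\lambda=1$ shows that the quadratic dependence in \cite{DL} is optimal (Corollary~\ref{cor:smooth}).

\smallskip\noindent\emph{Sharpness in fixed dimension.}
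For prox-convex itself, Theorem~\ref{thm:fixed} removes both the factor $\ell^{11}$ and the growth of the dimension. The main device is a twist in two extra variables. It keeps the step long at every point, yet makes consecutive steps in those variables cancel along one orbit. The same construction shows that linear convergence can fail if the gradient of the linearized channel is only H\"older continuous.

\smallskip\noindent\textbf{Notation.}
Norms without a subscript are Euclidean, and $F^\star:=F(x^\star)$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. We fix a $\mathcal C^\infty$ function $\sigma:\R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, has $\sigma'>0$ on $(0,1)$ and $\sigma(\frac12)=\frac12$, and is concave on $[\frac12,\infty)$. The normalized primitive of $\exp(-1/(t-t^2))$ on $(0,1)$ is one.

\section{Prox-convex under an error bound}
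This section fixes the problem class and the methods to which the lower bounds apply.

\subsection{Assumptions}
The standing assumptions of \cite[Sec.~2.1]{ULAA} ask that the initial level set be compact, that $h$, $\nabla C$, $\nabla s$ and the $r_i$ be Lipschitz, and that every channel that can receive a negative weight have a Lipschitz gradient. They imply \eqref{eq:model} for $x$ in the initial level set \cite[Lem.~3.1]{ULAA}.

\begin{assumption}[Problem class]\label{asm:class}
The standing assumptions hold with $L_U\le\mu$ and $L_L\le\lambda\mu$, where $\lambda\ge1$, and $F$ has a minimizer $x^\star$ such that \eqref{eq:EB} holds for every $x\in\dom F$.
\end{assumption}

In \cite[Def.~3.1]{ULAA} the error bound is required only along the tail of the iterates. Requiring it everywhere makes our lower bounds stronger. Multiplying $F$ and $\mu$ by the same constant changes none of $T$, $\lambda$ and $K$, so it suffices to construct examples for one value of $\mu$.

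\subsection{Methods}
Our instances have $h=0$, one channel $r$, and $s(t)=-t$. Thus
\begin{equation}\label{eq:DC}
F=g-r,\qquad F(y;x)=g(y)-r(x)-\langle\nabla r(x),y-x\rangle ,
\end{equation}
$L_U=0$, and $L_L$ is the Lipschitz constant of $\nabla r$.

\begin{remark}[The adaptive algorithm]
On \eqref{eq:DC} the model majorizes $F$, so the acceptance ratio in \cite[Alg.~1]{ULAA} is at least $1$. Its curvature term, the positive semidefinite part of $-\nabla^2r$, is zero. With $\mu_0=\mu_{\min}=\mu$ and zero stopping tolerance, that algorithm is exactly $x_{k+1}=T(x_k)$.
\end{remark}

A \emph{method} for \eqref{eq:DC} knows $g$, $\mu$, $\lambda$ and $K$, and may use randomness and unlimited computation. It learns about $r$ by \emph{queries}. A query at any $x\in\R^m$ returns $r(x)$ and all derivatives of $r$ that exist at $x$. After its last query the method outputs a point $\hat x$. Prox-convex uses one query per trial point, also when its metric is built from Hessians.

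\section{Theoretical Analysis}
The analysis has four parts.
(i) We restate the upper bound in scale-free form and extend it to H\"older gradients (Proposition~\ref{prop:upper}).
(ii) We construct nested counters (Lemmas~\ref{lem:chain} and~\ref{lem:nested}).
(iii) We verify a global error bound for them (Lemma~\ref{lem:EB}) and deduce the lower bound for all methods (Theorem~\ref{thm:all}).
(iv) We build a trap in fixed dimension (Lemma~\ref{lem:trap}) and repeat it at all scales (Theorem~\ref{thm:fixed}).

\subsection{Upper bounds}
Part (a) below is \cite[Thm.~3.3]{ULAA} for a constant metric, up to constants.

\begin{proposition}[Rates of prox-convex]\label{prop:upper}
Let $x_{k+1}=T(x_k)$ and $\Delta_k:=F(x_k)-F^\star$.
\begin{enumerate}
\item Under Assumption~\ref{asm:class}, $\Delta_{k+1}\le\big(1-\frac{1}{1+(1+\lambda)K^2}\big)\Delta_k$.
\item If $F$ has the form \eqref{eq:DC}, $\dom F$ is bounded, \eqref{eq:EB} holds on $\dom F$, and $\nabla r$ is $\nu$-H\"older with $0<\nu<1$, then $\Delta_k=O(k^{-(1+\nu)/(1-\nu)})$, with a constant depending on the instance.
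\end{enumerate}
\end{proposition}

\begin{proof}
Put $d_k=x_{k+1}-x_k$. Since $L_U\le\mu$, we have $F(x_{k+1})\le\min_y\{F(y;x_k)+\frac\mu2\|y-x_k\|^2\}$. Comparing with $y=x_k$ and using strong convexity gives $\Delta_k-\Delta_{k+1}\ge\frac\mu2\|d_k\|^2$. Comparing with $y=x^\star$ and using \eqref{eq:model} and \eqref{eq:EB} gives $\Delta_{k+1}\le\frac\mu2(1+\lambda)K^2\|d_k\|^2$. This proves (a).

In case (b) the second comparison gives $\Delta_{k+1}\lesssim\|d_k\|^{1+\nu}$, so $\Delta_k-\Delta_{k+1}\gtrsim\Delta_{k+1}^{2/(1+\nu)}$. Hence at most $1+O(E^{-(1-\nu)/(1+\nu)})$ of the $\Delta_k$ lie in $(E/2,E]$. Summing over dyadic $E$ proves (b).
\end{proof}

\subsection{Nested counters}
Fix an integer $\ell\ge1$ and put $\delta:=1/(8\ell)$. Each coordinate $i$ below has a \emph{weight} $w_i\in(0,1]$, a \emph{rank} in $\{1,2,\dots\}$, and a \emph{scale}, which is $1$ unless specified. For a function $V$ of these coordinates we write
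\[
W:=\operatorname{diag}(w_i),\quad \|y\|_w^2:=y^\top Wy,\quad DV:=W^{-1}\nabla V,\quad
\beta(V):=\inf\{\beta\ge0:-\beta W\preceq\nabla^2V\preceq\beta W\}.
\]
The map $\Pi_k$ sets the coordinates of rank greater than $k$ to zero. The open set $\Omega_k$ consists of the points at which every coordinate of rank greater than $k$ is less than its scale.

\begin{definition}[Counter]
A \emph{counter} with drive $\gamma>0$ and delay $N\in\{0,1,\dots\}$ is a $\mathcal C^\infty$ function $V:\R^M\to[0,1]$, nondecreasing in each coordinate, such that:
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item if $V(y)<1-\delta$, some coordinate satisfies $y_i\le-1$, or satisfies both $y_i\le5$ and $D_iV(y)\ge\gamma$;
\item $V=V\circ\Pi_{k+1}$ on $\Omega_k$ for every $k\ge0$;
\item $V\le1-2\delta$ on $\Omega_k$ for $0\le k<N$.
\end{enumerate}
\end{definition}

Property (C1) will exclude spurious stationary points. Properties (C2) and (C3) say that a query reveals one new rank, and that $N$ ranks are needed before the counter is nearly full.

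We now connect $J$ copies of a counter $V$, with arguments $z_1,\dots,z_J$, through \emph{digits} $t_1,\dots,t_J$. Define
\begin{align*}
\psi(t)&:=(1+\delta^2)\,\sigma(t-2)+\delta^2\sigma\big(\tfrac{t-1}{8}\big), &
\Gamma(t,v)&:=v+\delta^2\sigma\big(\tfrac{v-1+2\delta}{\delta}\big)\,\sigma\big(\tfrac{t+2}{5}\big),\\
a_j&:=\big(1-\sigma(t_j-2)\big)\prod_{i<j}\sigma(t_i-4), &
S_j&:=\psi(t_j)+a_j\,\Gamma\big(t_j,V(z_j)\big).
\end{align*}
Copy $j$ is switched on when the earlier digits are large. Once it is nearly full, $\Gamma$ starts to push $t_j$ upward. As $t_j$ passes from $2$ to $3$, the digit takes over the value of the copy and switches it off.

Given scales $1=\theta_1\ge\dots\ge\theta_J>0$, the \emph{chain} over $V$ is
\[
U(y):=\sum_{j=1}^J\theta_j^2S_j,\qquad y=(\theta_jt_j,\ \theta_jz_j)_{j=1}^J .
\]
The coordinates $\theta_jt_j$ and $\theta_jz_j$ have scale $\theta_j$. Digit $j$ has weight $1$ and rank $j(N+1)$. The coordinates of copy $j$ keep their weights, and their ranks are increased by $(j-1)(N+1)$. Put $\gamma_0:=\frac{\delta^2}{8}\min_{[1/8,4/5]}\sigma'$.

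\begin{lemma}[One chain]\label{lem:chain}
Let $V$ be a counter with drive $\gamma\le\gamma_0$ and delay $N$.
\begin{enumerate}
\item $U$ is nondecreasing in each coordinate, and $0\le S_j\le1+\delta^2+\delta^2\sigma(\frac{t_j-1}8)$.
\item If $j$ is the first index with $t_j<5$, some coordinate satisfies $y_i\le-\theta_j$, or satisfies both $y_i\le5\theta_j$ and $D_iU(y)\ge\gamma\theta_j$.
\item On $\Omega_k$ we have $U=U\circ\Pi_{k+1}$, and $S_i=0$ for all $i>\lfloor k/(N+1)\rfloor+1$.
\item Each point lies in the support of at most one $a_j$, and we call that $j$ \emph{active}. The vector $DU$ has entries $\theta_i\psi'(t_i)$ on the digits and zero elsewhere, plus two terms if an index $j$ is active: a vector of norm $O(\theta_j)$ on the digits, and $\theta_j\alpha\,DV(z_j)$ on copy $j$, where $0\le\alpha\le1+O(\delta)$. Moreover,
\[
\beta(U)\le(1+O(\delta))\,\beta(V)+O\big(1+\sup\|DV\|_w^2\big).
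\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in[0,1]$ we have $0\le\Gamma\le1+\delta^2$, $\partial_t\Gamma\ge0$ and $1\le\partial_v\Gamma\le1+O(\delta)$. The first and second derivatives of $\Gamma$ and $\psi$ are $O(1)$.

(a) The bound on $S_j$ follows from $a_j\le1-\sigma(t_j-2)$. Clearly $S_j$ is nondecreasing in $z_j$ and in $t_i$ for $i\ne j$. Since $\Gamma\,\partial_{t_j}a_j\ge-(1+\delta^2)\sigma'(t_j-2)$, we also have
\begin{equation}\label{eq:push}
\partial_{t_j}S_j\ \ge\ \tfrac{\delta^2}{8}\sigma'\big(\tfrac{t_j-1}8\big)+a_j\,\partial_t\Gamma\big(t_j,V(z_j)\big)\ \ge\ 0 .
\end{equation}

(b) By (a), the entry of $DU$ at digit $j$ is at least $\theta_j\partial_{t_j}S_j$. If $t_j\le-1$, this digit is the required coordinate. It is also the required coordinate if $2\le t_j<5$, because the first term in \eqref{eq:push} is then at least $\gamma_0$. Let $-1<t_j<2$, so that $a_j=1$. If $V(z_j)\ge1-\delta$, the second term in \eqref{eq:push} equals $\frac{\delta^2}5\sigma'(\frac{t_j+2}5)\ge\gamma_0$. If $V(z_j)<1-\delta$, apply (C1) to $z_j$ and note that $DU=\theta_j\,\partial_v\Gamma\,DV(z_j)$ on copy $j$.

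(c) Put $j=\lfloor k/(N+1)\rfloor+1$ and let $y\in\Omega_k$. Then $t_i<1$ for $i\ge j$, so $S_i=0$ for $i>j$. For $i\le j$, the point $z_i$ lies in the set $\Omega_{k-(i-1)(N+1)}$ of the counter. By (C2), $V(z_i)$ is unchanged by $\Pi_{k+1}$. The digits before $j$ have rank at most $k$. If $j\le J$, digit $j$ enters $U$ only through the second term of $\Gamma(t_j,V(z_j))$. By (C3), this term vanishes unless $k-(j-1)(N+1)=N$, and in that case digit $j$ has rank $k+1$. As $\Pi_{k+1}y\in\Omega_k$, the claim follows.

(d) The support of $a_j$ lies in the closed set $\{t_j\le3,\ t_i\ge4\text{ for }i<j\}$, and these sets are pairwise disjoint. We claim that the gradient and Hessian of $a_j$ with respect to $t$ have norm $O(1)$. Write $a_j=\prod_{i\le j}\pi_i(t_i)$. Each $1-\pi_i$ is nonnegative with bounded second derivative, so $(\pi_i')^2\lesssim1-\pi_i$. Hence
\[
\|\nabla a_j\|^2\lesssim\sum_i(1-\pi_i)\prod_{i'\ne i}\pi_{i'}\le1,
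\]
because the sum is the probability of exactly one failure in independent trials with success probabilities $\pi_i$. The squared Frobenius norm of the off-diagonal part of $\nabla^2a_j$ is bounded in the same way by the probability of exactly two failures. The diagonal entries are $O(1)$. This proves the claim.

Near any point, $U$ equals $\sum_i\theta_i^2\psi(t_i)$ plus at most one term $\theta_j^2a_j\Gamma$. That term involves only digits $i\le j$, for which $\theta_j\le\theta_i$. The formula for $DU$ follows, with $\alpha=a_j\partial_v\Gamma$. The second derivative of this term in the direction $(\theta_i\dot t_i,\theta_i\dot z_i)_i$ is
\[
\theta_j^2\Big[\alpha\,\dot z_j^\top\nabla^2V\dot z_j+O\Big(\sum_{i\le j}\dot t_i^2+\langle\nabla V,\dot z_j\rangle^2\Big)\Big].
\]
Since $|\langle\nabla V,\dot z_j\rangle|\le\|DV\|_w\|\dot z_j\|_w$, the bound on $\beta(U)$ follows.
\end{proof}

A normalized chain is again a counter. Iterating makes the delay grow geometrically, while $\|DV\|^2$ grows only linearly.

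\begin{lemma}[Nested counters]\label{lem:nested}
Let $b\ge8\ell$ and $0\le e\le\ell$ be integers. There is a counter $V_e$ with $O(b^e)$ coordinates, weights in $[b^{-e},1]$, drive $\gamma_0/2$, and delay $N_e\ge\frac12b^e-1$, such that
\[
\|DV_e\|\lesssim\sqrt{\ell b},\qquad \|DV_e\|_w\lesssim1,\qquad \beta(V_e)\lesssim\ell .
\]
\end{lemma}

\begin{proof}
Let $V_0$ be the constant $1$ on $\R^0$, with drive $\gamma_0$ and delay $0$. Given $V_e$, let $U$ be its chain with $J=b$ and all $\theta_j=1$. Set $V_{e+1}:=U/(b(1+2\delta^2))$ and divide all weights by $b$. Then $0\le V_{e+1}\le1$, $DV_{e+1}=DU/(1+2\delta^2)$ and $\beta(V_{e+1})\le\beta(U)$.

If all digits are at least $5$, then $V_{e+1}\ge(1+\delta^2)/(1+2\delta^2)\ge1-\delta$. So Lemma~\ref{lem:chain}(b) gives (C1) with drive $\gamma_0(1+2\delta^2)^{-(e+1)}\ge\gamma_0/2$. Lemma~\ref{lem:chain}(c) gives (C2), and it gives (C3) with
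\[
N_{e+1}=\lfloor(1-2\delta)b\rfloor(N_e+1)\ge(1-3\delta)\,b\,(N_e+1).
\]
Thus $N_e+1\ge(1-3\delta)^eb^e\ge\frac12b^e$. By Lemma~\ref{lem:chain}(d),
\begin{align*}
\sup\|DV_{e+1}\|^2&\le O(b)+(1+O(\delta))\sup\|DV_e\|^2,\\
\sup\|DV_{e+1}\|_w^2&\le O(1)+(1+O(\delta))\,b^{-1}\sup\|DV_e\|_w^2 .
\end{align*}
Since $(1+O(\delta))^\ell=O(1)$, the first two estimates follow. The second one gives $\beta(V_{e+1})\le(1+O(\delta))\beta(V_e)+O(1)$, and hence the third.
\end{proof}

\subsection{A lower bound for all methods}
Let $n\ge b$ be an integer, and let $U$ be the chain over $V_e$ with any length $J$ and scales $\theta_j^2=(1-1/n)^{j-1}$. Then $\sum_{i\ge j}\theta_i^2\le n\theta_j^2$. A weak quadratic term resets the copies that are switched off:
\[
f(y):=\tfrac\tau2\|y\|_w^2-U(y),\qquad \tau:=\min\{\gamma_0/12,\ \delta^2/81\}\asymp\ell^{-2}.
\]
The next lemma gives an error bound in the \emph{unweighted} norm, with a constant that does not involve the smallest weight.

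\begin{lemma}[Global error bound]\label{lem:EB}
There are $\omega^\star>0$, a number $B\asymp\sqrt{\ell n}$ with $B\ge\sqrt n$, and a minimizer $y^\star$ of $f$ such that:
\begin{enumerate}
\item $f(y^\star)=-\omega^\star\sum_{i\le J}\theta_i^2$, and $f\ge-\omega^\star\sum_{i\le j}\theta_i^2$ on $\Omega_k$ whenever $j\le J$ and $k<j(N_e+1)$;
\item $\|y^\star\|\le B$, and for all $y$ we have $\|DU(y)\|\le B$ and $\|y-y^\star\|\le2B\tau^{-2}\|Df(y)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega(t):=1+\delta^2+\delta^2\sigma(\frac{t-1}8)-\frac\tau2t^2$. On $[5,\infty)$ it equals $\psi(t)-\frac\tau2t^2$ and is $\tau$-strongly concave, with $\omega'(5)>0>\omega'(9)$. So its maximum $\omega^\star$ over $[5,\infty)$ is attained at some $t^\star\in(5,9)$, and
\begin{equation}\label{eq:finished}
|\tau t-\psi'(t)|\ge\tau|t-t^\star|\qquad(t\ge5).
\end{equation}
For $t\le5$ we have $\omega(t)\le1+\frac32\delta^2\le\omega(9)$, so $\omega^\star$ is the global maximum. Let $y^\star$ have all $t_j=t^\star$ and all $z_j=0$. Lemma~\ref{lem:chain}(a) gives $S_j-\frac\tau2t_j^2\le\omega^\star$, with equality at $y^\star$. Together with Lemma~\ref{lem:chain}(c), this proves (a).

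We have $\|y^\star\|\le9\sqrt n$, and Lemmas~\ref{lem:chain}(d) and~\ref{lem:nested} give $\|DU\|\lesssim\sqrt{\ell n}$. Recall that $Df=\tau y-DU$. If all digits are at least $5$, no index is active, and \eqref{eq:finished} gives $\|Df\|\ge\tau\|y-y^\star\|$.

Otherwise let $j$ be the first index with $t_j<5$. The coordinate supplied by Lemma~\ref{lem:chain}(b) has $D_if\le-\tau\theta_j$, because $D_iU\ge0$ and $\gamma_0/2\ge6\tau$. Hence $\|Df\|\ge\tau\theta_j$. Let $E$ be the vector with entries $\theta_i(\tau t_i-\psi'(t_i))$ on the digits $i<j$, and equal to $\tau(y-y^\star)$ on all other coordinates. By \eqref{eq:finished}, $\|E\|\ge\tau\|y-y^\star\|$. An active index has its digit at most $3$, so it is at least $j$. Lemma~\ref{lem:chain}(d) therefore gives
\[
\|E-Df\|\lesssim\Big(\sum_{i\ge j}\theta_i^2\Big)^{1/2}+\theta_j\sqrt{\ell b}\lesssim\theta_j\sqrt{\ell n}.
\]
For a suitable $B$ we conclude that $\tau\|y-y^\star\|\le\|Df\|+B\theta_j\le(1+B/\tau)\|Df\|$.
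\end{proof}

It remains to hide the coordinates and to choose $g$ so that the prox-convex step is a multiple of $Df$.

\begin{theorem}[Lower bound for all methods]\label{thm:all}
There is an absolute constant $c>0$ with the following property. Let $\mu>0$, $\lambda\ge1$, $K>1$ and $0<\varepsilon\le\frac12$. Put $\ell:=\max\{1,\lceil\log\lambda/\log K\rceil\}$ and assume $cK\ge\ell^{11}$. For every method that makes at most
\[
c\,\ell^{-11}\,\lambda K^2\log(1/\varepsilon)
\]
queries, there is an instance \eqref{eq:DC} satisfying Assumption~\ref{asm:class} on which
\[
F(\hat x)-F^\star>\varepsilon\,\big(F(0)-F^\star\big)
\]
with probability at least $9/10$. The function $g$ is a diagonal quadratic, and the dimension is polynomial in $\lambda$, $K$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Step 1 (Parameters).}
Take $\mu=1$. If $\lambda<16$, then $\ell=1$, and we put $e=0$ and $b=8$. Otherwise put $e=\ell$ and $b=\lfloor(\lambda/2)^{1/\ell}\rfloor$. In both cases $8\ell\le b\le K$ for small $c$. For $\ell\ge2$ this uses $K^{\ell-1}<\lambda\le K^\ell$, which gives $b\ge\lfloor\sqrt{K/2}\rfloor$. With $\Lambda:=b^e$ we have
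\[
2\Lambda-1\le\lambda,\qquad N_e+1\ge\Lambda/2\gtrsim\lambda,\qquad I\preceq\Lambda W\preceq\Lambda I ,
\]
where the middle estimate uses $(1+1/b)^\ell\le2$. Let $n=\lfloor c_1K^2/\ell^{11}\rfloor$, with an absolute constant $c_1$ fixed in Step 3. If $c$ is small relative to $c_1$, then $n\ge b$. Let $J=\lceil n\log(4/\varepsilon)\rceil$.

\emph{Step 2 (The instance).}
Replace coordinate $i$ by a block $x_i\in\R^{m'}$ of the same weight. Given unit vectors $u_i\in\R^{m'}$, put $y(x):=(\langle u_i,x_i\rangle)_i$ and $x^\star:=(y_i^\star u_i)_i$. With $\varrho:=2B/\tau$, define
\[
\tilde f(x):=\tfrac\tau2\|x\|_w^2-\sigma\big(2-\|x\|_w/\varrho\big)\,U(y(x)).
\]
We have $0\le U\le2n$, $\|DU\|_w\lesssim\sqrt n$, $\beta(U)\lesssim\ell$ and $\varrho\ge\sqrt n$. By the product rule, $\beta(\tilde f)\le A/2$ for some $A\ge1$ with $A\asymp\ell$ that does not depend on the $u_i$. Set
\[
F:=\tfrac{\Lambda}{A}\tilde f,\qquad g(x):=\tfrac34\Lambda\|x\|_w^2-\tfrac12\|x\|^2,\qquad r:=g-F .
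\]
Then $g$ is convex and $0\preceq\Lambda W-I\preceq\nabla^2r\preceq2\Lambda W-I\preceq\lambda I$. The function $F$ is coercive. It is minimized at $x^\star$, because $\tilde f(x)\ge f(y(x))$ with equality at $x^\star$. The optimality condition of the subproblem reads $\frac32\Lambda W(T(x)-x)=-\nabla F(x)$, that is,
\begin{equation}\label{eq:step}
x-T(x)=\tfrac{2}{3A}\,D\tilde f(x).
\end{equation}

\emph{Step 3 (Error bound).}
If $\|x\|_w\le\varrho$, block $i$ of $D\tilde f(x)$ is $D_if(y)\,u_i+\tau(x_i-y_iu_i)$, where $y=y(x)$. The two terms are orthogonal, so Lemma~\ref{lem:EB} gives $\|x-x^\star\|\le2B\tau^{-2}\|D\tilde f(x)\|$.

If $\|x\|_w>\varrho$, then $\|x\|>2B/\tau$. Since $U\ge0$, differentiating the cutoff adds a nonnegative multiple of $x$ to $D\tilde f(x)$. Hence $\|D\tilde f(x)\|\ge\tau\|x\|-B\ge\frac\tau2\|x\|\ge\frac\tau4\|x-x^\star\|$.

By \eqref{eq:step}, the bound \eqref{eq:EB} holds everywhere with constant $O(AB\tau^{-2})=O(\ell^{11/2}\sqrt n)$. This is at most $K$ if $c_1$ is small.

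The standing assumptions also ask that $r$ be Lipschitz. For $\|x\|_w\ge2\varrho$, $r$ equals a positive definite diagonal quadratic $q$ that does not depend on the $u_i$. Choose $q_0>\max\{q(x):\|x\|_w\le2\varrho\}$ and replace $r$ by $2\sqrt{q_0q}-q_0$ where $q\ge q_0$. The new $r$ is Lipschitz and convex, and its gradient is still $\lambda$-Lipschitz. In the modified region $F$ increases, and $\nabla r$ is multiplied by a number in $(0,1]$. There $T(x)=(\frac32\Lambda W)^{-1}(x+\nabla r(x))$ multiplies each coordinate of $x$ by a number in $(0,1)$, and the modification only lowers these numbers. So \eqref{eq:EB} is preserved, and Assumption~\ref{asm:class} holds.

\emph{Step 4 (One rank per query).}
Draw the $u_i$ independently and uniformly from the unit sphere, and fix the random seed of the method. We may assume that it makes exactly $\bar k$ queries, and we regard $\hat x$ as query $\bar k+1$. Consider an auxiliary run in which query $k$ is answered with $U\circ\Pi_k$ in place of $U$. Its $k$-th query $x^{(k)}$ is independent of the $u_i$ of rank at least $k$. If $\|x^{(k)}\|_w\le2\varrho$, then $\|x^{(k)}\|^2\le4\varrho^2\Lambda$. Chebyshev's inequality and a union bound over the blocks give
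\[
\Pr\big[\|x^{(k)}\|_w\le2\varrho\ \text{ and }\ y(x^{(k)})\notin\Omega_{k-1}\big]\le\frac{4\varrho^2\Lambda}{m'\theta_J^2}.
\]
Take $m'=\lceil40(\bar k+1)\varrho^2\Lambda/\theta_J^2\rceil$. The dimension is then polynomial, because $\theta_J\ge\varepsilon/4$. With probability at least $9/10$, every query $k\le\bar k+1$ satisfies $\|x^{(k)}\|_w>2\varrho$ or $y(x^{(k)})\in\Omega_{k-1}$. By Lemma~\ref{lem:chain}(c), the auxiliary and true functions then agree near each query. By induction, the auxiliary run is the true run on this event.

\emph{Step 5 (The remaining gap).}
Let $j=\lfloor\frac n4\log(1/\varepsilon)\rfloor$. As $n\ge8$, we have $j\ge\frac n8\log(1/\varepsilon)$, so $\bar k<j(N_e+1)$ for small $c$. On the event of Step 4, either $\tilde f(\hat x)\ge0$ or Lemma~\ref{lem:EB}(a) applies to $y(\hat x)$. Since $F(0)\le0$, in both cases
\[
\frac{F(\hat x)-F^\star}{F(0)-F^\star}\ \ge\ \frac{\sum_{j<i\le J}\theta_i^2}{\sum_{i\le J}\theta_i^2}\ \ge\ \big(1-\tfrac1n\big)^j-\big(1-\tfrac1n\big)^J\ \ge\ \sqrt\varepsilon-\frac\varepsilon4\ >\ \varepsilon .
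\]
Averaging over the seed and the $u_i$ gives one choice of the $u_i$ for which this has probability at least $9/10$ over the seed.
\end{proof}

\begin{corollary}[Smooth functions]\label{cor:smooth}
Consider the functions, in all dimensions, that have an $L$-Lipschitz gradient and a minimizer $x^\star$ with $\|x-x^\star\|\le\kappa\|\nabla F(x)\|$ for all $x$. If $L\kappa$ exceeds an absolute constant and $\varepsilon\le\frac12$, then reducing the initial gap by a factor $\varepsilon$ with probability at least $\frac12$ takes $\Theta((L\kappa)^2\log(1/\varepsilon))$ queries to $F$ in the worst case. Gradient descent attains this bound.
\end{corollary}

\begin{proof}
Rescale so that $L=1$, and use the instance of Step 2 with $\lambda=1$ and $K=\kappa$, without the modification in Step 3. Then $\Lambda W=I$, $\|\nabla^2F\|\le\frac12$ and $x-T(x)=\frac23\nabla F(x)$, so $F$ is in the class. Queries to $F$ and to $r$ are equivalent. The upper bound is the proof of Proposition~\ref{prop:upper}(a) with the linear model and $\mu=L$.
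\end{proof}

\subsection{Slow orbits in fixed dimension}
We now work with conjugate functions. Let $P$ and $P-\phi$ be $\mathcal C^1$, strictly convex and superlinear, so that their gradients are homeomorphisms. Suppose that
\begin{equation}\label{eq:conj}
r=P^*-\tfrac\mu2\|\cdot\|^2,\qquad g=(P-\phi)^*-\tfrac\mu2\|\cdot\|^2
\end{equation}
are convex. At $x=\nabla P(\xi)$ the subproblem minimizes $(P-\phi)^*-\langle\xi,\cdot\rangle$. Together with the Fenchel inequality, this gives
\begin{equation}\label{eq:dual}
x-T(x)=\nabla\phi(\xi),\qquad F(x)\ge\phi(\xi).
\end{equation}
So $x_k=\nabla P(\xi_k)$ is a prox-convex sequence exactly when $(\xi_k)$ is an \emph{orbit}, meaning
\begin{equation}\label{eq:orbit}
\nabla P(\xi_{k+1})=\nabla P(\xi_k)-\nabla\phi(\xi_k).
\end{equation}
Fix $p\ge2$, let $P_0(\xi):=\|\xi\|^p/p$, and let $\mathbf e$ be the first unit vector. In this subsection constants may depend on $p$. The dimension is $m_0:=d_0+2$, where $d_0$ is the absolute constant of Lemma~\ref{lem:snow} in the appendix.

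\begin{lemma}[A trap without stationary points]\label{lem:trap}
There are $\varrho,\eta\in(0,\frac18)$, depending only on $p$, with the following property. For all $\lambda,\bar K\ge1$ there are functions $P,\phi$ on $\R^{m_0}$ with locally Lipschitz gradients, equal to $P_0$ and $\eta P_0$ outside the ball $\mathcal B$ of radius $\varrho$ about $\mathbf e$, such that:
\begin{enumerate}
\item almost everywhere on $\mathcal B$, the Hessians of $P$ and $P-\phi$ lie between $\frac34I$ and $\big(p-2+\frac34(1+\lambda)\big)I$;
\item on $\mathcal B$ we have $\frac{\eta}{2p}<\phi<\frac{2\eta}{p}$ and $\|\nabla\phi\|\gtrsim1/\bar K$, and both $\|\nabla P\|$ and $\|\nabla(P-\phi)\|$ lie between $\frac34\|\xi\|^{p-1}$ and $\frac43\|\xi\|^{p-1}$;
\item some orbit has $\gtrsim\lambda\bar K^2$ consecutive points in $\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=\mathbf e+(z,v)$ with $z=z_1+iz_2\in\mathbb C=\R^2$ and $v\in\R^{d_0}$, where $z_1$ is the coordinate along $\mathbf e$. Let $\mathcal B_t$ be the ball of radius $t$ about $\mathbf e$. The cutoff $\chi_t:=\sigma(2-2\|\xi-\mathbf e\|/t)$ equals $1$ on $\mathcal B_{t/2}$ and vanishes outside $\mathcal B_t$. We choose constants $\varrho,a,\eta,\zeta$ in this order, each small in terms of $p$ and the preceding ones.

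\emph{Step 1 (Flattening).}
Let $P_1=P_0+\chi_\varrho(\mathcal T_2-P_0)$ and $\phi_1=P_0+\chi_\varrho(\mathcal T_1-P_0)$, where
\[
\mathcal T_1=\tfrac1p+z_1,\qquad \mathcal T_2=\mathcal T_1+\tfrac{p-1}2z_1^2+\tfrac12z_2^2+\tfrac12\|v\|^2
\]
are the Taylor polynomials of $P_0$ at $\mathbf e$. On $\mathcal B=\mathcal B_\varrho$ we have $\nabla^2P_1=\nabla^2\mathcal T_2+O(\varrho)$ and $\phi_1=\frac1p+O(\varrho)$, and both gradients are $\mathbf e+O(\varrho)$. Fix $\varrho$; later constants may depend on it. Put
\[
\phi_2:=\phi_1-(1-1/\bar K)\,z_1\chi_{\varrho/4}.
\]
Since $\partial_{z_1}(z_1\chi_{\varrho/4})\le1$, we have $\partial_{z_1}\phi_2\ge1/\bar K$ on $\mathcal B_{\varrho/2}$, and $\partial_{z_1}\phi_2\ge\frac12$ on the rest of $\mathcal B$. On $\mathcal B_{\varrho/8}$, $\phi_2=\frac1p+z_1/\bar K$.

\emph{Step 2 (The twist).}
Put $\rho_z=\varrho/(16\lambda\bar K)$ and $\rho_v=\varrho/(32\sqrt\lambda\,\bar K)$. Lemma~\ref{lem:snow}, with tolerance $\zeta\le\varrho/32$ and separation $\rho_v$, gives a function $\Psi$ and points $v_0,\dots,v_N$ with $v_{k+1}=v_k-\nabla\Psi(v_k)$ and $N+1\gtrsim\lambda\bar K^2$. The function
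\[
\vartheta(v):=\sum_{k\text{ odd}}\sigma\big(2-6\|v-v_k\|/\rho_v\big)
\]
is a sum of bumps with disjoint supports. It equals $1$ near the odd points and $0$ near the even points. Define
\begin{gather*}
\Xi_v(z):=z\exp\!\big(i\pi\,\vartheta(v)\,\sigma(2-2|z|/\rho_z)\big),\qquad
\Theta(z,v):=\big(\operatorname{Re}\Xi_v(z)-z_1\big)/\bar K,\\
P:=P_1+a\,\chi_\varrho\sqrt{|z|^2+\lambda^{-2}},\qquad
\phi:=\eta\,(\phi_2+\Theta)+\chi_\varrho\,\Psi(v).
\end{gather*}
The support of $\Theta$ lies in $\mathcal Z:=\{|z|\le\rho_z,\ \|v\|\le\varrho/16\}\subset\mathcal B_{\varrho/8}$.

\emph{Step 3 (Derivative bounds).}
The function $\sqrt{|z|^2+\lambda^{-2}}$ is $1$-Lipschitz and at most $2$ on $\mathcal B$. Its Hessian $H$ satisfies $0\preceq H\preceq\lambda I$. On $\mathcal Z$, where $|z|\le1/\lambda$, the $z$-block of $H$ is at least $\frac\lambda3I$. On $\mathcal B$,
\[
\nabla^2P=\nabla^2P_1+a\chi_\varrho H+O(a),\qquad \nabla P=\nabla P_1+O(a).
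\]
The function $\Theta$ is $\rho_z/\bar K$ times a function of $(z/\rho_z,v/\rho_v)$ whose derivatives up to order two are bounded. Hence $\|\nabla\Theta\|=O(1)$, and the second derivative of $\Theta$ in the direction $(\dot z,\dot v)$ is $O(\lambda|\dot z|^2+\|\dot v\|^2)$. Also $|\Theta|\le2\rho_z\le\varrho$. The first and second derivatives of $\phi_2$ are $O(1)$ on $\mathcal B$, while $\chi_\varrho\Psi$ and its first and second derivatives are $O(\zeta)$.

For $\eta$ small relative to $a$, the term $a\chi_\varrho H$ absorbs the contribution $O(\eta\lambda|\dot z|^2)$ of $\eta\Theta$. This gives (a), and all of (b) except the lower bound on $\|\nabla\phi\|$.

On $\mathcal Z$ we have $\nabla_z\phi=(\eta/\bar K)\nabla_z\operatorname{Re}\Xi_v$. The inverse of $\Xi_v$ is obtained by reversing the sign of the angle, and its Lipschitz constant is $O(1)$. Hence $\|\nabla_z\phi\|\gtrsim\eta/\bar K$ on $\mathcal Z$. Off $\mathcal Z$, we have $\partial_{z_1}\phi\ge\eta/\bar K$ on $\mathcal B_{\varrho/2}$, and $\partial_{z_1}\phi\ge\eta/2-O(\zeta)\ge\eta/4$ on the rest of $\mathcal B$.

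\emph{Step 4 (The orbit).}
On $\mathcal Z$ we have $P=P_z(z)+\frac12\|v\|^2$, where $P_z$ is even in $z_2$ and $\frac{a\lambda}3$-strongly convex. If $\eta\le a\varrho/96$, the intermediate value theorem gives a real $z'$ with $|z'|\le\rho_z/2$ and $\nabla P_z(z')=\nabla P_z(0)-(\eta/\bar K,0)$. For $|z|\le\rho_z/2$,
\[
\nabla_z\phi(z,v_k)=(-1)^k(\eta/\bar K,\,0),\qquad \nabla_v\phi(z,v_k)=\nabla\Psi(v_k).
\]
So the points $(0,v_0),(z',v_1),(0,v_2),(z',v_3),\dots$ satisfy \eqref{eq:orbit}, which proves (c).
\end{proof}

We place traps at geometrically decreasing scales, so that one orbit passes through all of them.

\begin{theorem}[Sharp rates for prox-convex]\label{thm:fixed}
There are an absolute dimension $m_0$ and an absolute constant $c>0$ such that the following hold for every $\mu>0$, with $x_{k+1}=T(x_k)$.
\begin{enumerate}
\item For all $\lambda\ge1$ and $K\ge1/c$, there are an instance \eqref{eq:DC} on $\R^{m_0}$ satisfying Assumption~\ref{asm:class} and a point $x_0\in\dom F\setminus\{x^\star\}$ such that
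\[
F(x_k)-F^\star\ \ge\ c\,\exp\!\Big(-\frac{k}{c\lambda K^2}\Big)\big(F(x_0)-F^\star\big)\qquad\text{for all }k\ge0 .
\]
\item For every $\nu\in(0,1)$, there are an instance \eqref{eq:DC} on $\R^{m_0}$ and a point $x_0\in\dom F$ with the following properties. The set $\dom F$ is compact, $r$ is convex and Lipschitz with a $\nu$-H\"older gradient, \eqref{eq:EB} holds on $\dom F$ for some $K$, and
\[
F(x_k)-F^\star\ \asymp\ k^{-(1+\nu)/(1-\nu)}\qquad(k\ge1),
\]
with constants depending on $\nu$ and $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p=2$ for (a) and $p=1+1/\nu$ for (b).

\emph{Step 1 (Entering and leaving one trap).}
For the pair of Lemma~\ref{lem:trap}, the update \eqref{eq:orbit} is a homeomorphism whose only fixed point is $0$. The point $\xi_{k+1}$ is the unique minimizer of the majorant of $\phi=P-(P-\phi)$ obtained by linearizing $P-\phi$ at $\xi_k$. So $\phi$ strictly decreases along nonzero orbits. If $\phi$ is bounded along a forward or backward half-orbit, then that half-orbit is bounded, $\phi$ converges along it, and its cluster points are fixed points. Hence the orbit of Lemma~\ref{lem:trap}(c) tends to $0$ forward and to infinity backward.

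By Lemma~\ref{lem:trap}(b), the balls $\{\|\xi\|<2\}$ and $\{\|\xi\|\le\frac12\}$ are sublevel sets of $\phi$, and $\|\xi_{k+1}\|\ge\frac12\|\xi_k\|$. The orbit therefore has a segment from a point $\xi^{\rm in}$ with $2\le\|\xi^{\rm in}\|\le4$ to a point $\xi^{\rm out}$ with $\frac14\le\|\xi^{\rm out}\|\le\frac12$. The intermediate points have norms in $(\frac12,2)$, and there are $\gtrsim\lambda\bar K^2$ of them.

\emph{Step 2 (Concatenation).}
For $j=0,1,\dots$ let $(P^{(j)},\phi^{(j)})$ be a trap with parameters $(\lambda_j,\bar K)$ and endpoints $\xi_j^{\rm in},\xi_j^{\rm out}$. Starting from $\theta_0=1$ and $Z_0=I$, choose scales $\theta_j>0$ and orthogonal matrices $Z_j$ with
\[
\theta_{j+1}Z_{j+1}\xi_{j+1}^{\rm in}=\theta_jZ_j\xi_j^{\rm out},\qquad\text{so that}\qquad \tfrac1{16}\le\theta_{j+1}/\theta_j\le\tfrac14 .
\]
For (a) take $\lambda_j=\lambda$. For (b) take $\bar K=1$, $\lambda_0=1$ and $\lambda_{j+1}=\theta_j^{2-p}$.

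The balls $\theta_jZ_j\mathcal B$ are disjoint. On the $j$-th ball put $P(\xi)=\theta_j^pP^{(j)}(Z_j^\top\xi/\theta_j)$, and define $\phi$ in the same way. Elsewhere put $P=P_0$ and $\phi=\eta P_0$. Then $P$ and $P-\phi$ are $\mathcal C^1$, their gradients are locally Lipschitz away from $0$, and their Hessians are $\gtrsim\|\xi\|^{p-2}I$. In particular they are strictly convex. Moreover,
\begin{equation}\label{eq:glued}
\phi(\xi)\asymp\|\xi\|^p,\qquad \|\nabla P(\xi)\|\lesssim\bar K\,\|\nabla\phi(\xi)\|\qquad\text{for all }\xi .
\end{equation}
The points of the $j$-th rescaled segment have norm at least $2\theta_{j+1}$ and, if $j\ge1$, at most $\theta_{j-1}/2$. So this segment meets no other trap, and the segments join to form a single orbit $(\xi_k)_{k\ge0}$.

\emph{Step 3 (The primal instance).}
Let $X:=\{\|x\|\le4^{p-1}\}$. The homeomorphisms $\nabla P$ and $\nabla(P-\phi)$ are radial for $\|\xi\|\ge2$. They map $\{\|\xi\|\le4\}$ onto $X$ and onto $(1-\eta)X$, respectively, and both preimages of $X$ lie in $\{\|\xi\|\le8\}$. On that ball both Hessians are at most $I/\mu$, where $\mu=\frac{4}{3(1+\lambda)}$ in case (a) and $\mu=8^{2-p}/p$ in case (b). The latter uses $\theta_j^{p-2}\lambda_j\le1$. The Hessians of the conjugates are the inverses of these Hessians, so the functions \eqref{eq:conj} are convex on $X$.

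Set $g=+\infty$ outside $X$. The function $r$ is radial near the boundary of $X$. Continue it outside $X$ as an affine function of $\|x\|$ with the same slope. It is then convex and Lipschitz, and $\nabla r(x)$ equals the gradient at the projection of $x$ onto $X$.

In case (a), $\nabla^2P\succeq\frac34I$ shows that $\nabla r$ has Lipschitz constant $\frac43-\mu=\lambda\mu$. In case (b), at least half of any segment $[\xi,\xi']$ has norm at least $\|\xi-\xi'\|/4$. Hence $\langle\nabla P(\xi)-\nabla P(\xi'),\xi-\xi'\rangle\gtrsim\|\xi-\xi'\|^p$, and $\nabla r$ is H\"older with exponent $1/(p-1)=\nu$.

For $x\in X$ the unconstrained step lands in $(1-\eta)X$, so \eqref{eq:dual} holds on $X$. By \eqref{eq:glued}, the point $x^\star=0$ is the minimizer, $F^\star=0$, and \eqref{eq:EB} holds on $X$ with constant $O(\bar K)$. In case (a), choose $\bar K\ge1$ to be a small absolute multiple of $K$, so that this constant is at most $K$.

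\emph{Step 4 (Counting).}
Let $x_k=\nabla P(\xi_k)$. If $\xi_k$ lies in segment $j$, then $F(x_k)\ge\phi(\xi_k)\gtrsim\theta_j^p$. In case (a), the earlier segments give $k\gtrsim j\lambda K^2$, while $\theta_j\ge16^{-j}$ and $F(x_0)\le(P-\phi)^*(x_0)\lesssim1$. This proves (a).

In case (b), for $j\ge1$ the preceding segment gives $k\gtrsim\lambda_{j-1}\asymp\theta_j^{2-p}$. Hence $F(x_k)\gtrsim k^{-p/(p-2)}=k^{-(1+\nu)/(1-\nu)}$, and this bound is immediate for $j=0$. Proposition~\ref{prop:upper}(b) gives the reverse inequality.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:fixed}(a) shows that the contraction factor in \cite[Thm.~3.3]{ULAA} is sharp up to constants, even as an asymptotic rate, for a constant scalar metric with $\lambda\ge1$ and large $K$. It exhibits one orbit, and we do not claim that nearby orbits are slow or that the data are twice differentiable at $x^\star$. Theorem~\ref{thm:all} applies to every method in the query model, but its dimension grows as $\varepsilon\to0$. We leave open whether some method can save the factor $\ell^{11}$, and what the optimal complexity is when $K$ stays fixed and $\lambda\to\infty$.
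\end{remark}

\section{Appendix}
\subsection{Gradient descent along a snowflake}
We use two classical results. By Assouad's theorem \cite{Assouad}, there is a map $\Upsilon_0$ from $\R$ to some Euclidean space with $\|\Upsilon_0(t)-\Upsilon_0(t')\|\asymp|t-t'|^{1/2}$. The Whitney--Glaeser theorem \cite{Glaeser} concerns values $f_k$ and gradients $G_k$ prescribed at points $v_k\in\R^d$. If
\[
\|G_k-G_l\|\le M\|v_k-v_l\|,\qquad |f_l-f_k-\langle G_k,v_l-v_k\rangle|\le M\|v_k-v_l\|^2
\]
for all $k,l$, then these data extend to a function on $\R^d$ whose gradient is $O_d(M)$-Lipschitz.

\begin{lemma}[A long orbit in a small ball]\label{lem:snow}
There is an integer $d_0$ with the following property. For every tolerance $\zeta\in(0,1)$ and separation $\rho>0$, there are $\Psi:\R^{d_0}\to\R$ and points $v_0=0,v_1,\dots,v_N$ such that:
\begin{enumerate}
\item $\Psi(0)=0$, $\|\nabla\Psi(0)\|\le\zeta$, and $\nabla\Psi$ is $\zeta$-Lipschitz;
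\item $\|v_k\|\le\zeta$, and $\|v_k-v_l\|\ge\rho$ for $k\ne l$;
\item $v_{k+1}=v_k-\nabla\Psi(v_k)$ for $k<N$, and $N+1\gtrsim\zeta^3/\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convolve $\Upsilon_0$ with a smooth compactly supported kernel of integral one. The result has bounded first and second derivatives and stays within bounded distance of $\Upsilon_0$. It therefore satisfies Assouad's estimate for $|t-t'|\ge t_0$, for some constant $t_0$. Append the coordinates $(\cos(t/t_0),\sin(t/t_0))$ and translate. This gives a curve $\Upsilon:\R\to\R^{d_0}$ with $\Upsilon(0)=0$, bounded first and second derivatives, and
\[
\|\Upsilon(t)-\Upsilon(t')\|^2\asymp\min\{|t-t'|^2,\ |t-t'|\}.
\]
For $\alpha\in(0,1)$ put $v_k=\Upsilon(\alpha k)$, $G_k=v_k-v_{k+1}$ and $f_k=-\sum_{i<k}\|G_i\|^2$. With $t=\alpha|k-l|$, we have $\|G_k\|\lesssim\alpha$ and $\|G_k-G_l\|\lesssim\alpha\min\{1,t\}$. Summing over $\min\{k,l\}\le i<\max\{k,l\}$, we also get
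\[
|f_l-f_k-\langle G_k,v_l-v_k\rangle|=\Big|\sum_i\langle G_k-G_i,G_i\rangle\Big|\lesssim\alpha\min\{t,t^2\}.
\]
So the extension conditions hold with $M=O(\alpha)$. They are unchanged if we multiply the $v_k$ and $G_k$ by $\theta>0$ and the $f_k$ by $\theta^2$.

Take $\alpha$ to be a small multiple of $\zeta$, so that the extension $\Psi$ has a $\zeta$-Lipschitz gradient. Take $\theta$ to be a large multiple of $\rho/\alpha$, so that the points are $\rho$-separated. Then $\|v_k\|\lesssim\theta\sqrt{\alpha k}$. Hence $\|v_k\|\le\zeta$ for $k\le N:=\lfloor c\zeta^3/\rho^2\rfloor$, where $c>0$ is absolute. If $N\ge1$, then $\|\nabla\Psi(0)\|=\|v_1\|\le\zeta$. If $N=0$, take $\Psi=0$ instead.
\end{proof}

\end{document}
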